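\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}

\title{Depth, Cracks and the Sample Complexity\\ of Deep Ritz Methods for Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for the deep Ritz method with weight-bounded logistic or tanh networks require a number of samples that is exponential in the depth. Regression with the same networks needs hardly more samples than weights. We prove that the exponential requirement is real and determine it up to logarithmic factors. For $-\Delta u+wu=f$ and networks of depth $\D\ge5$ with $\n$ weights bounded by $B\ge\n^2$, the method has a sharp transition at $N_*=B^{\D-1}\n^{\lceil\D/2\rceil}$ samples. For $\n\ll N\ll N_*$, all minimizers converge to $f/w$. For $N\gg N_*$ they converge to the solution, and for the Neumann problem the statistical part of the squared $L^2$ error has worst-case order $(N_*/N)^{d/(d-1)}$. We also find the exact order in $H^1$. The proofs show that the sampled energy behaves like an energy of brittle fracture in which cracks of total area $N_*/N$ cost nothing. In particular, the order $d\log d$ of the exponent in the sample size of Jiao, Lai, Lo, Wang and Yang cannot be improved for their networks.
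\end{abstract}

\section{Introduction}

Mesh-based solvers for partial differential equations become impractical as the dimension grows. This has led to methods that represent the solution by a neural network and evaluate a loss at random points. The best known are physics-informed neural networks (PINNs) \cite{RPK}, which minimize a residual, and the deep Ritz method (DRM) \cite{EY}, which minimizes the energy.

A user of DRM must choose the depth $\D$, the number $\n$ of nonzero weights, a bound $B$ on the weights, and the number $N$ of samples. In regression the relation between these parameters is well understood. The statistical error is of order $\n/N$, and $\D$ and $B$ enter only through a factor like $\D\log(\n B)$; see for instance \cite{SH}. The Ritz energy contains the gradient of the network, and we show that this changes the relation completely.

\subsection{Related works and contributions}

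Two-layer networks and Barron solutions are treated in \cite{LLW}. Convergence rates for deep networks were obtained in \cite{Duan}, and fast rates in \cite{LCLYB}, under a uniform bound on the trial functions and their gradients. Jiao, Lai, Lo, Wang and Yang \cite{JLLWY} constrain only the parameters. For logistic and tanh networks they bound the statistical error by $(\n B)^{2\D}/\sqrt N$, up to a logarithm. With depth $C\log(d+1)$ they reach $H^1$ accuracy $\epsilon$ from $\epsilon^{-Cd\log(d+1)}$ samples. Later work, which also covers the optimization error, is presented in \cite{JWYZ}.

In the other direction, it is known that sampled losses can be overfitted. This was shown for DRM with fixed quadrature in \cite{RTOP} and for PINNs in \cite{DBB}; see also \cite{Langer} on non-uniqueness. These works do not determine the sample size at which a given class stops overfitting. The closest quantitative results are \cite{GV,BGV,GT}. They hide a steep bump between the sample points, and conclude that recovering an unknown network can take exponentially many samples. There the target is a steep network chosen by an adversary, while the target of DRM is a fixed regular function.

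\textbf{Is the exponential dependence on the depth a defect of the analysis, or of the method? How many samples does DRM need for given $\D$, $\n$ and $B$, and what does it compute when it has fewer?} We answer these questions for the networks of \cite{JLLWY} and the equation $-\Delta u+wu=f$ with homogeneous boundary data. In this summary $d\ge6$, $\D\ge5$ and $B\ge\n^2$, the parameters $\n,B,N$ are polynomially related, and logarithmic factors are ignored. The weight bounds chosen in \cite{JLLWY} satisfy $B\ge\n^2$. Put
\[
N_*=B^{\D-1}\n^{\lceil\D/2\rceil}.
\]
\begin{itemize}
\item If $\n\ll N\ll N_*$, then for every $f$ all minimizers converge in measure to $f/w$, as if the Laplacian were absent (Theorem \ref{collapse}). This happens although there are far more samples than weights.
\item If $N\gg N_*$, all minimizers converge in $L^2$ to the solution. For the Neumann problem the statistical part of the squared $L^2$ error has worst-case order $(N_*/N)^{d/(d-1)}$, at least for $N\le B^{2d-2}N_*$ (Theorems \ref{upper} and \ref{lower}).
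\item Suppose that the approximation error is at most $\epsilon^2$, where $\epsilon\ge1/B$. Then $H^1$ accuracy $O(\epsilon)$ is guaranteed for every solver with optimization error $\epsilon^2$ if and only if $N$ is at least of order
\[
B^{2\D}\,\n^{2\lfloor\D/2\rfloor+1}\,\epsilon^{-2}.
\]
Hence the order $d\log d$ of the exponent in \cite{JLLWY} is sharp. No other choice of $\n$ and $B\ge1$ brings the sample size below $\epsilon^{-d(\D-1)+o(1)}$ (Corollary \ref{depth}).
\end{itemize}

The mechanism is as follows. A network can jump across a layer of thickness $1/K$, where $K=N_*/\n$, but not across a much thinner one. Such a crack of area $\alpha$ meets about $\alpha N/K$ samples, and a bounded number of weights can steer it past one sample. So cracks of area $N_*/N$ are invisible to the loss. They can cut off a piece of volume $(N_*/N)^{d/(d-1)}$, on which the network is free to move towards $f/w$. To prove that nothing worse happens, we use a rigidity theorem \cite{CCS} from the variational theory of fracture \cite{FM}. Table \ref{tab} compares the results.

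\begin{table}[ht]
\centering\small
\caption{Statistical part of the squared error, up to logarithmic factors}\label{tab}
\begin{tabular}{llll}
\toprule
Paper & Constraint & Upper bound & Matching lower bound\\
\midrule
\cite{Duan} & function and gradient & $(\n/N)^{1/2}$ in $H^1$ & --\\
\cite{LCLYB} & function and gradient & $\n/N$ in $H^1$ & --\\
\cite{JLLWY} & weights & $(\n B)^{2\D}/\sqrt N$ in $H^1$ & --\\
This paper & weights & $B^{2\D}\n^{2\lfloor\D/2\rfloor+1}/N$ in $H^1$ & yes\\
This paper & weights & $(N_*/N)^{d/(d-1)}$ in $L^2$ (Neumann) & yes\\
\bottomrule
\end{tabular}
\end{table}

Section 2 collects properties of the networks, and Section 3 sets up the method. Section 4 constructs jumps that avoid the samples. Section 5 bounds the statistical error. The main theorems are in Section 6, and Section 7 states what remains open.

\section{Neural Network}

Let $\rho$ be the logistic function or $\tanh$. A network of depth $\D\ge2$ is a function
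\[
u=A_{\D}\mathbf f_{\D-1}+b_{\D},\qquad \mathbf f_0=x,\qquad \mathbf f_j=\rho(A_j\mathbf f_{j-1}+\mathbf b_j)\quad(1\le j<\D).
\]
The components of $A_j\mathbf f_{j-1}+\mathbf b_j$ are the \emph{pre-activations} in layer $j$. Following \cite{JLLWY}, $\PP=\mathcal N_\rho(\D,\n,B)$ consists of the scalar networks with at most $\n$ nonzero weights, biases included, all bounded by $B\ge1$. The widths are free.

Throughout, $d\ge2$ and $\Omega\subset[0,1]^d$ is a convex domain with smooth boundary. We write $Ju=(u,\nabla u)$ and
\[
K_j=B^j\n^{\lfloor j/2\rfloor},\qquad K=K_{\D-1},\qquad \kappa=\frac{\n K}{N}=\frac{N_*}N,\qquad \ell=\log(3\n BN),\qquad \tau=\frac{\n\ell^2}N.
\]
Positive constants $c,C$ depend only on $\Omega$, $\D$ and the numbers $c_w,C_w,\gamma$ of Section 3. The notation $X\lesssim Y$ means $X\le C\ell^CY$.

The path count in the next lemma is the one used for ReLU networks in \cite{GV}.

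\begin{Lemma}\label{steep}
Let $u\in\PP$. On $\mathbb R^d$ we have $|u|\le\n B$, and the pre-activations in layer $j$ have gradient at most $CK_j$. Moreover $u$ extends holomorphically to a tube $\{|\mathrm{Im}\,x|<c_0/K\}$, on which $|Ju|\le CK_{\D}$.
\end{Lemma}
\begin{proof}
A partial derivative of a pre-activation in layer $j$ is a sum over paths of $j$ nonzero edges with fixed endpoints. Each term is a product of $j$ weights and $j-1$ values of $\rho'$. A path is determined by its even-numbered edges, so there are at most $\n^{\lfloor j/2\rfloor}$ terms.

On the strip $|\mathrm{Im}\,t|\le1/2$ we have $|\rho|,|\rho'|\le2$. Suppose that the pre-activations in layers below $j$ map the tube into this strip. Then those in layer $j$ are holomorphic with gradient at most $CK_j$. They are real on $\mathbb R^d$, so for $j<\D$ their imaginary parts are at most $Cc_0\le1/2$. Induction gives the claims, since $\n B\le K_{\D}$.
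\end{proof}

It follows that large values of $Ju$ cannot be confined to sets much thinner than $1/K$.

\begin{Lemma}\label{spread}
Let $s=c_0/(4K)$, $x_0\in\Omega$ and $Q=\{x\in\Omega:|x-x_0|<s\}$. If $u\in\PP$ and $\sup_Q|Ju|\ge t\ge1$, then
\[
|\{x\in Q:|Ju(x)|\ge t/3\}|\ge c\,\ell^{-2d}s^d.
\]
\end{Lemma}
\begin{proof}
By Lemma \ref{steep} and Cauchy's estimates, a Taylor polynomial $P$ of $Ju$ of degree $k\le C\ell$ satisfies $|Ju-P|\le1/10$ on $Q$. Let $y\in\overline Q$ maximize $|P|$. Apply Markov's inequality for polynomials to $P\cdot P(y)$ on each segment from $y$ to a point of the convex set $Q$. It gives $|P|\ge|P(y)|/2$ on $y+(Q-y)/(4k^2)$. On this set $|Ju|\ge t/2-3/20\ge t/3$. Finally $|Q|\ge cs^d$ by convexity.
\end{proof}

\begin{Lemma}\label{cover}
For $0<\eta\le1$, the class $\PP$ has an $\eta$-net in $C^1(\overline\Omega)$ with at most $(3\n B/\eta)^{C\n}$ elements.
\end{Lemma}
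\begin{proof}
After unused neurons are deleted, each hidden layer has at most $\n$ neurons. So there are at most $(C\n^2)^{\n}$ sparsity patterns. For each pattern, the map from the weights to $Ju$ is $C(\n B)^C$-Lipschitz \cite[Section 5]{JLLWY}. Take a grid in $[-B,B]^{\n}$.
\end{proof}

\section{Deep Ritz Method and Error Decomposition}

Fix $\gamma\ge0$, and let $u^*$ be the weak solution of
\begin{equation}\label{pde}
-\Delta u+wu=f\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial n}+\gamma u=0\ \text{ on }\partial\Omega.
\end{equation}
This is the Neumann problem for $\gamma=0$ and the Robin problem for $\gamma>0$. In \cite{JLLWY} the Dirichlet problem is solved by taking $\gamma$ large. We always assume
\begin{itemize}
\item[(A)] $f$ and $w$ are measurable, $|f|\le1$, and $0<c_w\le w\le C_w$.
\end{itemize}

\begin{Lemma}\label{reg}
We have $\|u^*\|_{C^1(\overline\Omega)}\le C$ and $\|u^*\|_{H^1(\Omega)}\le C\|f\|_{L^{2d/(d+1)}(\Omega)}$.
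\end{Lemma}
\begin{proof}
The first bound follows from the $W^{2,p}$ estimate with $p>d$ \cite[Chapter 2]{Grisvard}. For the second, test \eqref{pde} with $u^*$ and use $H^1\subset L^{2d/(d-1)}$.
\end{proof}

Define
\begin{gather*}
a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+wuv)\,dx+\gamma\int_{\partial\Omega}uv\,ds,\qquad
\mathcal L(u)=\tfrac12a(u,u)-\int_\Omega fu\,dx,\\
R(v)=\int_\Omega\mathbf q\cdot Jv\,dx+\gamma\int_{\partial\Omega}u^*v\,ds,\qquad \mathbf q=(wu^*-f,\nabla u^*).
\end{gather*}
The field $\mathbf q$ is bounded, and \eqref{pde} says that $R=0$ on $H^1(\Omega)$.

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ be independent and uniform on $\Omega$ and $\partial\Omega$, respectively. The sampled versions $\widehat a,\Lh,\widehat R$ are obtained by replacing $dx$ with $\nu=\frac{|\Omega|}N\sum_i\delta_{X_i}$ and $ds$ with $\frac{|\partial\Omega|}N\sum_i\delta_{Y_i}$. A solver with optimization error at most a given number $\EE_{opt}\ge0$ returns an element of
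\[
\MM=\Big\{u\in\PP:\ \Lh(u)\le\min_{\PP}\Lh+\EE_{opt}\Big\}.
\]
Put $e(v)=(\widehat a(v,v)+\tau)^{1/2}$. We use the approximation error and a normalized statistical error,
\[
\EE_{app}=\min_{u\in\PP}\|u-u^*\|_{H^1(\Omega)}^2,\qquad
\EE_{sta}=\sup_{u\in\PP}\frac{\widehat R(u-u^*)^2}{e(u-u^*)^2}.
\]

\begin{Proposition}\label{decomp}
There is a random variable $Z\ge0$ with $\mathbb EZ\le C(\EE_{app}+1/N)$ such that
\[
e(u-u^*)^2\le4(Z+\EE_{sta}+\EE_{opt})+2\tau\qquad\text{for all }u\in\MM.
\]
\end{Proposition}
\begin{proof}
For $v=u-u^*$ we have
\[
\Lh(u)-\Lh(u^*)=\tfrac12\widehat a(v,v)+\widehat R(v)\ge\tfrac14e(v)^2-\EE_{sta}-\tfrac12\tau.
\]
Let $\bar u$ attain $\EE_{app}$, and put $\bar v=\bar u-u^*$ and $Z=\frac12\widehat a(\bar v,\bar v)+|\widehat R(\bar v)|$. For $u\in\MM$ the left side is at most $Z+\EE_{opt}$. By the trace inequality, $\mathbb E\,\widehat a(\bar v,\bar v)\le C\EE_{app}$, and the centered variable $\widehat R(\bar v)$ has variance at most $C\EE_{app}/N$.
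\end{proof}

\section{Approximation of Jumps}

We now approximate the indicator of a cube by a network whose gradient is negligible at every sample. In this section and in all lower bounds we assume, for a sufficiently large constant $C_0$,
\begin{itemize}
\item[(B)] $\D\ge5$, $\ \ell\ge C_0$, and $\n\ge\ell^{C_0}$.
\end{itemize}
We also put
\[
\n'=\min(\n,\sqrt B),\qquad K_*=(B^2\n)^{\lfloor(\D-3)/2\rfloor},\qquad m=\lfloor\n/\ell^9\rfloor.
\]
Call a tanh network of depth $\D$ \emph{admissible} if its weights and biases are at most $B/2$ in the first layer and at most $\ell^3B$ in the others.

\begin{Lemma}\label{admissible}
An admissible network with at most $\n/\ell^7$ nonzero weights defines a function in $\PP$.
\end{Lemma}
\begin{proof}
Add a neuron with constant output $\tanh(1/2)$ to each hidden layer. Replace the original biases beyond the first layer by edges from these neurons. Then repeat each hidden neuron $k=\lceil6\ell^3\rceil$ times and divide its outgoing weights by $k$. All weights are now at most $B/2$, and there are at most $k^2(\n/\ell^7+\D)\le\n/4$ of them. For logistic $\rho$ use $\tanh t=\rho(2t)-\rho(-2t)$. This at most doubles the weights and quadruples their number.
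\end{proof}

As in \cite{GV}, we obtain the largest slope by alternating wide and narrow layers. Define
\[
g_1=\frac B{4d},\qquad g_j=\ell^3B\ \ (j\ge3\text{ odd}),\qquad g_j=\ell^3Bm\ \ (j\text{ even}),\qquad G_j=g_1\cdots g_j\gtrsim K_j.
\]
Let $\Phi_0(t)=t$ and $\Phi_j=\tanh(g_j\Phi_{j-1})$. This chain is realized with $O(m)$ admissible weights, by using $m$ identical neurons in each odd layer and one neuron in each even layer.

\begin{Lemma}\label{chain}
For $1\le j<\D$, the function $\Phi_j$ is odd and increasing, $|\Phi_j(t)|\le G_j|t|$, and $\Phi_j'(t)\le1/|t|$. If $|\Phi_j(t)|\le1-\frac1{8d}$, then $|t|<C/G_j$ and $\Phi_j'(t)\ge cG_j$.
\end{Lemma}
\begin{proof}
The first bounds hold because $\Phi_j$ is concave on $[0,\infty)$ and bounded by $1$, with $\Phi_j'(0)=G_j$. Now let $|\Phi_j(t)|\le1-\frac1{8d}$. We have $\Phi_{i-1}=g_i^{-1}\operatorname{artanh}\Phi_i$, and $g_i\ge\ell^3$ for $i\ge2$. Downward induction gives $|\Phi_{i-1}(t)|\le C|\Phi_i(t)|/g_i$ for $i\le j$, and $|\Phi_i(t)|\le1/2$ for $1\le i<j$. This bounds $|t|$. The last claim follows from $\Phi_j'=G_j\prod_{i=1}^j(1-\Phi_i^2)$.
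\end{proof}

Let $A=B$ for odd $\D$ and $A=Bm$ for even $\D$, so that $AK\gtrsim K_{\D}$. For a cube $F$, write $\lambda F$ for the concentric cube dilated by $\lambda$.

\begin{Theorem}\label{jump}
Assume (B). There is a constant $C_1\ge d$ with the following property. Let $F=x^0+[-r,r]^d$, where $2F\subset\Omega$ and
\begin{equation}\label{rcond}
r\ge\ell^{C_1}/K_*,\qquad r^{d-1}\le\ell^{-C_1}\,\n'K/N.
\end{equation}
There is a set $S$ with $|S|\lesssim r^{d-1}/K$ such that, with probability at least $1-C/\ell$, some smooth function $\zeta$ satisfies:
\begin{enumerate}
\item[(1)] $\zeta\ge\ell^2/4$ on $(1-1/\ell)F$, and $\zeta\le-\ell^2/4$ outside $(1+1/\ell)F$;
\item[(2)] $|\zeta|\ge\ell^2/4$ outside $S$ and at every sample point;
\item[(3)] every linear combination of $1$, $\tanh\zeta$ and $\tanh(\zeta\pm1)$ with coefficients at most $\ell A$ in absolute value is an admissible network with $O(m)$ weights.
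\end{enumerate}
\end{Theorem}
\begin{proof}
We write the formulas with $x^0=0$. The translation changes only first-layer biases, and they stay below $B/2$. Let $p\ge4$ be the even one of the numbers $\D-2$ and $\D-1$. Then $K_{p-2}=K_*$, so $rG_{p-2}\ge1$ if $C_1$ is large. Put $H=\ell^2$ for odd $\D$ and $H=\ell^2/g_{\D-1}$ for even $\D$. In both cases
\[
\eta:=H/G_p=\ell^2/G_{\D-1}\lesssim1/K.
\]

\emph{Step 1: a steep cube.} Let $\Phi=\Phi_{p-1}$ and $\delta=C/G_{p-1}$, with $C$ from Lemma \ref{chain}. Then $\delta\le r/(\ell B)$. Define
\[
\psi(t)=2-\Phi(r-t)-\Phi(r+t)\ge0,\qquad z(x)=g_p\Big(1-\sum_{k=1}^d\psi(x_k)\Big).
\]
Layer $p-1$ is wide, so $z$ is a pre-activation in layer $p$ that uses $O(m)$ admissible weights. Its constant term is supplied by $O(m)$ constant neurons. We have $\psi\le\frac1{4d}$ for $|t|\le r-\delta$ and $\psi\ge\frac74$ for $|t|\ge r+\delta$. Hence
\begin{equation}\label{inout}
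z\ge\tfrac34g_p\ \text{ if }|x|_\infty\le r-\delta,\qquad z\le-\tfrac34g_p\ \text{ if }|x|_\infty\ge r+\delta.
\end{equation}

\emph{Step 2: the transition layer.} Let $S=\{|z|\le2H\}$, and let $I$ be the interval of all $t$ with $|\Phi(r-t)|\le1-\frac1{8d}$. By Lemma \ref{chain}, $I\subset[r-\delta,r+\delta]$, and on $I$ we have $\psi'\ge cG_{p-1}-1/r\ge cG_{p-1}/2$.

Since $2H\le g_p/2$, each $x\in S$ lies in $2F$ and has a coordinate with $\frac1{2d}\le\psi(x_k)\le\frac32$. This forces $|x_k|\in I$. So $S$ is covered by the $2d$ sets $S\cap\{\pm x_k\in I\}$. A line parallel to the $k$th axis meets such a set in length at most $CH/(g_pG_{p-1})=C\eta$. Let $\xi=(1,\dots,1)$. Fubini's theorem and $\delta\le r/B$ give
\[
|S|\le C\eta r^{d-1},\qquad \sup_t\big|S\cap\{|\xi\cdot x-t|\le r/B\}\big|\le C\eta r^{d-1}/B.
\]
For large $C_1$, \eqref{rcond} implies $N\eta r^{d-1}\le\n'/\ell^{11}$. The expected number of samples in $S$ is therefore at most $C\n'/\ell^{11}$. The expected number of pairs of them with $|\xi\cdot(X_i-X_k)|\le r/B$ is at most $C\n'^2/(B\ell^{22})\le C/\ell^{22}$. So with probability $1-C/\ell$, the set $S$ contains $q\le m$ samples, and their projections $\xi\cdot X_i$ are $r/B$-separated.

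\emph{Step 3: steering the layer past the samples.} We separate these $q$ points by parallel hyperplanes, as in classical memorization arguments \cite{Baum}. One more chain produces in layer $p-2$ the neuron
\[
y(x)=\Phi_{p-2}\Big(\frac{\xi\cdot x}{4d\,rG_{p-2}}\Big).
\]
On $2F$ we have $|y|\le1/2$. By Lemma \ref{chain}, its values $y_1<\dots<y_q$ at the samples in $S$ are $c/B$-separated. Put $\sigma_0=1$, $\sigma_q=0$ and
\[
\sigma_i=\tfrac12+\tfrac12\tanh\Big(\ell^3B\big(y-\tfrac{y_i+y_{i+1}}2\big)\Big),\qquad 0<i<q.
\]
The functions $\sigma_{i-1}-\sigma_i$ are nonnegative with sum $1$, and the $i$th is at least $3/4$ at the $i$th point. Let $\varepsilon_i=\pm1$ be the sign of $z$ at that point, with $\varepsilon_i=1$ if $z=0$. Put
\[
h=H\sum_{i=1}^q\varepsilon_i(\sigma_{i-1}-\sigma_i),
\]
with $h=0$ if $q=0$. Then $|h|\le H$ everywhere, and $\varepsilon_ih\ge H/2$ at the $i$th point. Thus $|z+h|\ge H/2$ at the samples in $S$, and $|z+h|\ge H$ outside $S$. The $\sigma_i$ come from neurons in layer $p-1$, so $z+h$ is a pre-activation in layer $p$ that uses $O(m)$ admissible weights.

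Take $\zeta=z+h$ for odd $\D$ and $\zeta=g_{\D-1}\tanh(z+h)$ for even $\D$. This is a pre-activation in layer $\D-1$. It satisfies (2), and (1) follows from \eqref{inout}. For even $\D$, a neuron $\tanh(\zeta+b)$ has at most two incoming weights and can be repeated $m$ times, as can a constant neuron. This gives (3).
\end{proof}

By Lemmas \ref{steep} and \ref{admissible}, $|\nabla\zeta|\le CK$. So wherever $|\zeta|\ge\ell^2/4$, and for $|b|\le1$,
\begin{equation}\label{flat}
|\tanh(\zeta+b)-\operatorname{sign}\zeta|+|\nabla\tanh(\zeta+b)|\le CKe^{-\ell^2/2}.
\end{equation}
The right side decays faster than every power of $\n BN$.

\section{Statistical Error}

We show that the samples control every network outside a set of small volume \emph{and small perimeter}. Assumption (B) is not needed here.

\begin{Lemma}\label{bernstein}
Fix at most $C\ell$ measurable functions $\Theta(x,\xi)$, each bounded by $C$ and $C$-Lipschitz in $\xi$. With probability at least $1-e^{-\ell^2}$, all functions $\varphi(x)=\Theta(x,Ju(x))$ with $u\in\PP$ satisfy
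\[
\Big|\int\varphi\,d\nu-\int_\Omega\varphi\,dx\Big|\le C\big(\sqrt\tau\,\|\varphi\|_{L^2(\Omega)}+\tau\big).
\]
If $\varphi\ge0$, each integral is then at most twice the other plus $C\tau$. The same holds on $\partial\Omega$.
\end{Lemma}
\begin{proof}
Apply Bernstein's inequality and a union bound on the $1/N$-net of Lemma \ref{cover}, which has at most $e^{C\n\ell}$ elements. For $\varphi\ge0$ use $\|\varphi\|_{L^2}^2\le C\int\varphi\,dx$.
\end{proof}

Let $[\xi]_T$ be the projection of $\xi$ onto the ball of radius $T$ about the origin. Given $v$, we write $e=e(v)$ and let $T\ge1$ be the power of two in $[e/\sqrt\tau,\,2e/\sqrt\tau)$.

\begin{Lemma}\label{trunc}
There is an event $\mathcal G$ of probability at least $1-2e^{-\ell^2}$ on which the following holds for all $u\in\PP$, both for $v=u-u^*$ and for $v=u$:
\begin{gather}
\int_\Omega|[Jv]_T|^2dx+\gamma\int_{\partial\Omega}[v]_T^2\,ds\le Ce^2,\label{t1}\\
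|\{|Jv|\ge T\}|+\gamma\,\Hd(\partial\Omega\cap\{|v|\ge T\})\le C\tau,\label{t2}\\
\Big|\widehat R(v)-\int_\Omega\mathbf q\cdot[Jv]_T\,dx-\gamma\int_{\partial\Omega}u^*[v]_T\,ds\Big|\le Ce\sqrt\tau.\label{t3}
\end{gather}
\end{Lemma}
\begin{proof}
By Lemma \ref{steep}, $T$ takes at most $C\ell$ values. Apply Lemma \ref{bernstein} to $|[Jv]_T|^2/T^2$, to $\mathbf q\cdot[Jv]_T/T$, and to their boundary analogues. The left side of \eqref{t1} is then at most $C\widehat a(v,v)+CT^2\tau\le Ce^2$. Dividing by $T^2$ gives \eqref{t2}.

Since $|\xi-[\xi]_T|\le|\xi|^2/T$, truncation changes $\widehat R(v)$ by at most $Ce^2/T$. By \eqref{t1}, replacing the truncated sums by integrals costs at most $C(e\sqrt\tau+T\tau)$. Both errors are at most $Ce\sqrt\tau$.
\end{proof}

\begin{Lemma}\label{crack}
On $\mathcal G$, for each $u\in\PP$ there is a finite union $E\subset\Omega$ of open convex sets such that $v=u-u^*$ satisfies
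\[
|E|\lesssim\n/N,\qquad \Hd(\partial E)\lesssim\kappa,\qquad \|Jv\|_{L^2(\Omega\setminus E)}\le Ce.
\]
If $N\ge C\ell^C\n K^d$, then $E$ is empty.
\end{Lemma}
\begin{proof}
Cover $\Omega$ by the sets $Q$ of Lemma \ref{spread}, centered at a maximal $s$-separated subset of $\Omega$. Their overlap is bounded. Let $t=3(T+\|Ju^*\|_\infty)$, and let $E$ be the union of those $Q$ with $\sup_Q|Ju|\ge t$. Since $\{|Ju|\ge t/3\}\subset\{|Jv|\ge T\}$, Lemma \ref{spread} and \eqref{t2} show that there are at most $C\ell^{2d}\tau K^d$ of them. This number is below $1$ when $N\ge C\ell^C\n K^d$.

Each $Q$ is convex and lies in a ball of radius $s$. So it has volume at most $CK^{-d}$ and boundary area at most $CK^{1-d}$. Outside $E$ we have $|Jv|\le CT$, and hence $|Jv|\le C|[Jv]_T|$. Now use \eqref{t1}.
\end{proof}

To close the cracks we use the following theorem of Cagnetti, Chambolle and Scardia. Only piecewise $C^1$ fields are needed, and these belong to the space $GSBD^2$ in the statement.

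\begin{Theorem}[\cite{CCS}]\label{ccs}
Let $\Omega$ be a bounded connected Lipschitz domain, and let $U\in GSBD^2(\Omega)$ have a jump set of $\Hd$-measure at most $\alpha$. There are a set of finite perimeter $\omega\subset\Omega$ and $V\in H^1(\Omega;\mathbb R^d)$ such that $V=U$ on $\Omega\setminus\omega$ and
\[
\Hd(\partial^*\omega)\le C\alpha,\qquad|\omega|\le C\alpha^{d/(d-1)},\qquad
\|\operatorname{sym}\nabla V\|_{L^2}\le C\|\operatorname{sym}\nabla U\|_{L^2}.
\]
Here $\partial^*\omega$ is the reduced boundary, $\operatorname{sym}\nabla U$ is the approximate symmetric gradient, and $C=C(\Omega)$.
\end{Theorem}

\begin{Lemma}\label{heal}
Let $v\in C^1(\overline\Omega)$, and let $E\subset\Omega$ be a finite union of open convex sets with $\Hd(\partial E)\le\alpha$. There is $\tilde v\in H^1(\Omega)$ with $\|\tilde v\|_{H^1(\Omega)}\le C\|Jv\|_{L^2(\Omega\setminus E)}$ and
\[
|\{J\tilde v\ne Jv\}|\le C\alpha^{d/(d-1)},\qquad \Hd(\partial\Omega\cap\{\tilde v\ne v\})\le C\alpha.
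\]
\end{Lemma}
\begin{proof}
If $\alpha\ge c$, take $\tilde v=0$. Otherwise apply Theorem \ref{ccs} to $U=(v1_{\Omega\setminus E},0,\dots,0)$, so that $|\omega|\le|\Omega|/2$. Let $\tilde v$ be the first component of $V$. Korn's inequality bounds $V$ in $H^1$ up to an affine map. That map is controlled by its $L^2$ norm on $\Omega\setminus\omega$, where $V=U$. This gives the norm bound.

We have $J\tilde v=Jv$ almost everywhere outside $\omega\cup E$, and $|E|\le C\alpha^{d/(d-1)}$ by the isoperimetric inequality. At $\Hd$-almost every point of $\partial\Omega\setminus(\partial^*\omega\cup\partial E)$, the set $\omega\cup E$ has density zero. The two traces agree almost everywhere on this part of the boundary.
\end{proof}

Put $\theta=d/(d-1)$ if $\gamma=0$, and $\theta=1$ if $\gamma>0$.

\begin{Theorem}\label{sta}
Let $\kappa\le1$. On $\mathcal G$ we have $\EE_{sta}\lesssim\kappa^\theta+\n/N$. If $N\ge C\ell^C\n K^d$, the term $\kappa^\theta$ can be omitted.
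\end{Theorem}
\begin{proof}
For $v=u-u^*$, take $E$ from Lemma \ref{crack} and $\tilde v$ from Lemma \ref{heal}. Since $R(\tilde v)=0$, \eqref{t3} gives
\[
|\widehat R(v)|\le Ce\sqrt\tau+C\int_\Omega\big|[Jv]_T-J\tilde v\big|\,dx+C\gamma\int_{\partial\Omega}\big|[v]_T-\tilde v\big|\,ds.
\]
By \eqref{t1} and the trace inequality, the first integrand has $L^2$ norm at most $Ce$, and so does the second when $\gamma>0$. Let $\alpha=\Hd(\partial E)\lesssim\kappa$. By \eqref{t2} and Lemma \ref{heal}, the integrands vanish outside sets of measure $C(\alpha^{d/(d-1)}+\tau)$ and $C(\alpha+\tau)$, respectively. The Cauchy--Schwarz inequality proves the first claim. In the second case $\alpha=0$.
\end{proof}

\section{Convergence Rate for the Ritz Method}

\begin{Theorem}[Above the transition]\label{upper}
Let $\D\ge2$ and $N\ge N_*$. Then
\begin{align*}
\mathbb E\sup_{u\in\MM}\|u-u^*\|_{L^2(\Omega)}^2&\le C(\EE_{app}+\EE_{opt})+C\ell^C\Big[\Big(\frac{N_*}N\Big)^\theta+\frac{B^2\n^3}N\Big],\\
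\mathbb E\sup_{u\in\MM}\|u-u^*\|_{H^1(\Omega)}^2&\le C(\EE_{app}+\EE_{opt})+C\ell^C\,\frac{\n K_{\D}^2}N.
\end{align*}
If $N\ge C\ell^C\n K^d$, the last term in each bound can be replaced by $C\ell^C\n/N$.
\end{Theorem}

\begin{Remark}
For $\D\ge5$ we have $B^2\n^3/N\le\kappa/B^2$. So the statistical term in the first bound tends to zero as soon as $N$ exceeds $N_*$ by a large power of $\ell$. It is of order $\kappa^\theta$ for $N\le B^{2d-2}N_*$. Also $\EE_{app}\to0$ as $\n,B\to\infty$, because shallow networks are dense in $C^1(\overline\Omega)$ and the other layers can approximate the identity.
\end{Remark}

\begin{proof}
On $\mathcal G$, Lemmas \ref{steep} and \ref{crack} give, for $v=u-u^*$,
\[
\|v\|_{L^2}^2\le Ce(v)^2+C(\n B)^2|E|,\qquad \|v\|_{H^1}^2\le Ce(v)^2+CK_{\D}^2|E|.
\]
Bound $|E|$ by Lemma \ref{crack}, and $e(v)$ by Proposition \ref{decomp} and Theorem \ref{sta}. Note that $\kappa^\theta\le\n K_{\D}^2/N$. The complement of $\mathcal G$ contributes at most $CK_{\D}^2e^{-\ell^2}\le C/N$ to the expectations.
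\end{proof}

\begin{Theorem}[Below the transition]\label{collapse}
Fix $f$ and $w$. Consider a sequence of parameters that satisfies (B), with $\ell\to\infty$, $\EE_{opt}\to0$ and
\[
\ell^3\n\le N\le\ell^{-C_1}\,\n'K.
\]
Then
\[
\sup_{u\in\MM}\int_\Omega\min\big(1,|u-f/w|^2\big)\,dx\to0\qquad\text{in probability.}
\]
\end{Theorem}

\begin{Remark}
For $B\ge\n^2$ we have $\n'K=N_*$. If $u^*=f/w$, then $u^*$ is harmonic, and the boundary condition makes it constant. So the limit is wrong whenever $f/w$ is not constant.
\end{Remark}

\begin{proof}
Up to an additive constant, $2\Lh(u)$ equals
\[
W(u)=\int\big(|\nabla u|^2+w(u-f/w)^2\big)\,d\nu+\frac{\gamma|\partial\Omega|}N\sum_iu(Y_i)^2.
\]
Given $\eta>0$, choose a finite sum $\varphi=\sum_kc_k1_{F_k}$, over cubes with $2F_k\subset\Omega$, such that $\|\varphi-f/w\|_{L^2}^2\le\eta$. Eventually each $F_k$ satisfies \eqref{rcond}. Let $\zeta_k$ be given by Theorem \ref{jump}. By Lemma \ref{admissible}, $\bar u=\frac12\sum_kc_k(1+\tanh\zeta_k)$ belongs to $\PP$.

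By \eqref{flat}, $\nabla\bar u\to0$ uniformly on the samples, and $\bar u\to0$ uniformly on $\partial\Omega$. The difference $\bar u-\varphi$ is bounded. It tends to zero uniformly outside deterministic shells of volume $O(1/\ell)$. The law of large numbers now gives $W(\bar u)\le C\eta$ with probability tending to one.

Hence $\int(u-f/w)^2d\nu\le C(\eta+\EE_{opt})$ for all $u\in\MM$. Apply Lemma \ref{bernstein} to $\min(1,|u-f/w|^2)$. Since $\tau\le1/\ell\to0$ and $\eta$ is arbitrary, the claim follows.
\end{proof}

The next theorem shows that the rates in Theorem \ref{upper} are attained, for the $L^2$ rate when $\gamma=0$.

\begin{Theorem}[Sharpness of the rates]\label{lower}
Assume (B) and $N\le\ell^{-dC_1}\n'KK_*^{d-1}$. Each of the following holds with probability at least $1-C/\ell$.

(1) Let $B\ge\n^2$, $N\ge N_*$ and $\EE_{opt}\le\ell^{-C}\kappa^{d/(d-1)}$. For a deterministic $f$ with $\EE_{app}\le C\kappa^{(d+1)/(d-1)}$, every $u\in\MM$ satisfies
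\[
\|u-u^*\|_{L^2(\Omega)}^2\gtrsim\Big(\frac{N_*}N\Big)^{d/(d-1)},\qquad
\|u-u^*\|_{H^1(\Omega)}^2\gtrsim\frac{\n K_{\D-1}^2}N.
\]

(2) Let $B\ge1$, $f=0$ and $\EE_{opt}\ge e^{-\ell^2/2}$. Some $u\in\MM$ satisfies
\[
\|u-u^*\|_{H^1(\Omega)}^2\gtrsim K_{\D}^2\min\Big(\frac1K,\frac{\n'}N\Big).
\]
\end{Theorem}

\begin{proof}
Define $r$ by $r^{d-1}=\ell^{-C_1}\min(1,\n'K/N)$. Then $r\le1/\ell$ and \eqref{rcond} holds. Center $F$ at a fixed point of $\Omega$, and take $\zeta$ and $S$ from Theorem \ref{jump}.

(1) Let $f=1_F$. Lemma \ref{reg} gives
\begin{equation}\label{small}
\EE_{app}\le\|u^*\|_{H^1}^2\le Cr^{d+1}.
\end{equation}
Since $rK\ge\ell^{C_1}\n$, we have $r^d=\ell^{-C_1-2}rK\tau\ge\ell\tau$. By Chebyshev's inequality we may therefore assume $\nu(\frac12F)\ge cr^d$ and $\nu(2F)\le Cr^d$. Let $\chi=\frac12(1+\tanh\zeta)$. For a small constant $\lambda>0$, \eqref{flat} yields
\[
\Lh(\lambda\chi)\le\tfrac12C_w\lambda^2\nu(2F)-\tfrac12\lambda\,\nu(\tfrac12F)+e^{-\ell^2/2}\le-2c_1r^d.
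\]
By assumption $\EE_{opt}\le c_1r^d$. Thus every $u\in\MM$ satisfies
\[
\tfrac12\widehat a(u,u)+c_1r^d\le\int_Fu\,d\nu\le Cr^{d/2}\,\widehat a(u,u)^{1/2}.
\]
It follows that $e(u)^2\le Cr^d$.

For a small constant $t_0>0$, the set $\{u<3t_0\}$ contributes at most $c_1r^d/2$ to the middle integral. So $\nu(\{u\ge3t_0\})\ge cr^d$ by Cauchy--Schwarz. Apply Lemma \ref{bernstein} to a piecewise linear function of $u$ that rises from $0$ at $2t_0$ to $1$ at $3t_0$. Together with \eqref{t1}, this gives
\[
cr^d\le|\{u>2t_0\}|\le|\{u>t_0\}|\le Cr^d\le|\Omega|/2.
\]
In particular $\|u\|_{L^2}^2\ge cr^d$, and \eqref{small} gives the $L^2$ bound.

By the coarea formula and the relative isoperimetric inequality,
\[
\int_{\{u>t_0\}}|\nabla u|\,dx\ge cr^{d-1}.
\]
By \eqref{t1}, the part of this integral where $|Ju|<T$ is at most $Cr^d$, which is negligible. By \eqref{t2}, the remaining set has measure at most $C\tau$. Hence
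\[
\|\nabla u\|_{L^2}^2\ge c\,r^{2d-2}/\tau\gtrsim\n K^2/N.
\]
Since $r^{2d-2}/\tau\ge r^{d-2}$, \eqref{small} shows that subtracting $u^*$ does not affect this bound.

(2) Here $u^*=0$ and $\min_{\PP}\Lh=0$. Let $u=A[\tanh(\zeta+1)-\tanh(\zeta-1)]\in\PP$. By \eqref{flat}, $\Lh(u)\le e^{-\ell^2/2}$, so $u\in\MM$. On each line through $\frac12F$ parallel to the first axis, $\zeta$ changes sign inside $2F$. So $u$ varies there from a negligible value to $2A\tanh1>3A/2$. Outside $S$ its gradient is negligible. Therefore $\int_S|\nabla u|\,dx\ge Ar^{d-1}$, and
\[
\|\nabla u\|_{L^2}^2\ge A^2r^{2d-2}/|S|\gtrsim A^2Kr^{d-1}.
\]
Insert the value of $r$ and use $AK\gtrsim K_{\D}$.
\end{proof}

\begin{Remark}\label{bounded}
Part (1) includes exact minimizers. Its $H^1$ bound is sharp if one adds the constraint $\|u\|_{L^\infty(\Omega)}\le M$ to $\PP$, for a constant $M\ge1$. Indeed $\lambda\chi$ remains in the class. The Taylor approximation in Lemma \ref{spread} and Markov's inequality on convex bodies \cite{Wilhelmsen} give $|\nabla u|\lesssim MK$. So $K_{\D}$ can be replaced by $MK_{\D-1}$ in Theorem \ref{upper}.
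\end{Remark}

\begin{Remark}
The networks constructed for Theorems \ref{collapse} and \ref{lower}(2) are negligible on $\partial\Omega$. Both results therefore persist for a Dirichlet penalty $\gamma\le e^\ell$ that varies with the parameters.

Part (2) also holds, with $\n'$ replaced by $1$, for \emph{any} $N$ quadrature nodes. A random choice of the center of $F$ leaves $S$ free of nodes with positive probability, and then $h=0$. So a better choice of nodes can save at most a factor of order $\n$.
\end{Remark}

We finish with the choice of hyper-parameters. Consider parameters $\n,B,N$ that are bounded by a fixed power of $1/\epsilon$ as $\epsilon\to0$. We say that they \emph{reach accuracy $O(\epsilon)$} if, for $\EE_{opt}=\epsilon^2$ and uniformly in $|f|\le1$, we have $\sup_{u\in\MM}\|u-u^*\|_{H^1}=O(\epsilon)$ with probability at least $1/2$.

\begin{Corollary}\label{depth}
Let $\D\ge5$.

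(1) Take the class of \cite[Theorem 6.1(1)]{JLLWY}, where $0<\mu<1$ and
\[
\D=C\log(d+1),\qquad\n\asymp\epsilon^{-d/(1-\mu)},\qquad B\asymp\epsilon^{-(9d+8)/(2-2\mu)}.
\]
If $\n^2\le N\le\epsilon^{-5d(\D-1)}$, all minimizers converge to $f/w$ in the sense of Theorem \ref{collapse}. For $d\ge6$, the number of samples that is necessary and sufficient to reach accuracy $O(\epsilon)$ is $\n K_{\D}^2\epsilon^{-2}$, up to logarithmic factors.

(2) For $d\ge6$, any parameters with $B\ge1$ that reach accuracy $O(\epsilon)$ satisfy $N\ge\epsilon^{-d(\D-1)+o(1)}$.
\end{Corollary}
\begin{proof}
We have $K_{\D}^2/K\le K_*(B^2\n)^3\le K_*^4$. So for $d\ge6$, Theorem \ref{lower} covers all $N\le\ell^{-dC_1}\n'K_{\D}^2K_*$.

(1) For small $\epsilon$, (B) holds and $B\ge\n^2$. Moreover
\[
N_*\ge(B^2\n)^{(\D-1)/2}\ge c\,\epsilon^{-(5d+4)(\D-1)},
\]
so Theorem \ref{collapse} applies. For this class $\EE_{app}\le C\epsilon^2$ \cite[Section 4]{JLLWY}, and sufficiency follows from Theorem \ref{upper}. Necessity follows from Theorem \ref{lower}(2), because $\epsilon^{-2}\le B^2\le K_*$.

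(2) Place $\asymp t^{-d}$ disjoint smooth bumps of radius $t$ and height $ct^2$ inside $\Omega$. Every sum of a subset of them solves \eqref{pde} for some $|f|\le1$. By the Gilbert--Varshamov bound, $\exp(ct^{-d})$ of these sums are $ct$-separated in $H^1$. Take $t$ to be a large multiple of $\epsilon$. Since $\PP$ approximates each sum within $O(\epsilon)$, Lemma \ref{cover} gives $\n\ge\epsilon^{-d+o(1)}$. Thus (B) holds, and Theorem \ref{lower}(2) forces $N\gtrsim K_{\D}^2\ge\n^{\D-1}$.
\end{proof}

\section{Conclusions and Extensions}

The number of samples that DRM needs is the number of weights multiplied by the largest slope of a hidden pre-activation. Under an entrywise weight bound this slope is exponential in the depth. With fewer samples, the minimizers break the domain into pieces and discard the Laplacian. The $L^2$ upper bound uses $K$ only through the path sums in Lemma \ref{steep}. It therefore holds, with a correspondingly smaller $K$, for subclasses in which those sums are constrained directly.

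Several questions remain. Our lower bounds need $\D\ge5$, and for $B<\n^2$ they leave a gap of $\n/\sqrt B$. We have not shown that the exponent $\theta=1$ is sharp for the Robin problem. For exact minimizers without the constraint of Remark \ref{bounded}, the $H^1$ threshold is only located between $\n K_{\D-1}^2$ and $\n K_{\D}^2$. It would be interesting to identify a free-discontinuity problem as the limit at $N\approx N_*$. Finally, our results concern minimization on a fixed sample, and they do not say whether a particular training algorithm finds the cracks.

\end{document}
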